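\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qtot}{Q_{tot}}

\begin{document}
\title{A Short Proof of Throughput Optimality for Single-Destination
Opportunistic Routing\\ with Congestion Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study D-ORCD, the distributed opportunistic routing policy of Bhorkar,
Naghshvar and Javidi, in the setting of their throughput optimality theorem:
one destination, fixed link probabilities, reliable control messages, full
receiver diversity, and bounded i.i.d.\ arrivals. The known proof partitions
the backlog space into cones, builds a piecewise quadratic Lyapunov function
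for a centralized policy, and transfers its drift to the distributed one.

This paper gives a direct and self-contained proof. It uses one deterministic
lemma about cuts and a Lyapunov function with one exponential term per cut.
The expected backlog is bounded for every rate vector in the interior of the
stability region. The backlog is also ergodic if a slot without arrivals is
possible, as it always is for independent sources. The distance vector
computation need not converge: when it is carried over between computation
cycles, every cycle length is allowed.
\end{abstract}

\section{Introduction}

In opportunistic routing, the next relay of a packet is chosen after the
transmission, among the nodes that happened to receive it. Ranking the
receivers by expected distance to the destination \cite{Lott06} favors short
routes but can overload them. Ranking them by backlog \cite{TE92,Neely09} is
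throughput optimal but can send packets on long detours. Opportunistic routing
with congestion diversity (ORCD) ranks them by a distance in which the
backlogs are the costs. Bhorkar, Naghshvar and Javidi \cite{BNJ} proposed a
distributed version, D-ORCD. Their Theorem~1 states that D-ORCD is throughput
optimal in a single-destination network of $D$ nodes, if all receivers may act
as relays and the computation cycle is long enough, of order $D$.

The only proof we know has three layers. First, Naghshvar, Zhuang and Javidi
\cite{NZJ} partition the backlog space into cones indexed by ordered
partitions of the nodes. They show that a function which is quadratic on each
cone is differentiable, and that centralized ORCD is consistent with the
cones. Second, \cite{BNJ} appeals to the convergence of the asynchronous
Bellman--Ford algorithm to identify D-ORCD with centralized ORCD run on old
backlogs. Third, it bounds the resulting change of drift by following a line
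segment through the cones.

Our proof replaces these layers by two observations. If the queues on the
boundary of a cut are long compared with the backlog on the destination side,
then D-ORCD drains the cut as fast as any policy could. And if we add to the
backlog of each cut a suitable constant, depending only on its size, then
every nonempty cut whose total is close to the largest is in that situation.
Summing the exponentials of these totals gives a Lyapunov function. The
argument also covers cycles consisting of a single exchange of messages, which
\cite{BNJ} uses in its simulations but leaves without a guarantee.

Several ingredients come from earlier work. Our cuts are the two-class
analogue of the path-connected orderings of \cite{NZJ}. That paper also
compares congestion measures with sums of backlogs, and points out that
stability is decided where some queues are far shorter than others. Thresholds
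that depend on the size of a node set, and the comparison of a set with one
that differs from it by a node, were used by Anshelevich, Kempe and Kleinberg
\cite{AKK} for load balancing under adversarial traffic. Exponential drift
bounds are classical \cite{Hajek}, and so is the fact that distance estimates
count upward around a loop \cite{BG}. The contribution here is to combine
these ideas so that the cones, the centralized policy and the convergence
theorem all become unnecessary.

Section~\ref{sec:policy} recalls the policy, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:concl} discusses their limits. The Appendix
proves the theorems, using nothing beyond textbook probability.

\section{Opportunistic Routing with Congestion Diversity}
\label{sec:policy}

This section describes D-ORCD as in \cite{BNJ}, for one destination and with
no limit on the number of potential relays ($M=D$ in the notation used there).

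\subsection{D-ORCD Design}

The nodes are $\Omega=\{1,\dots,D\}$ and the destination is $D$. Time is
slotted. Link $(i,j)$ succeeds with probability $p_{ij}$, independently over
links and slots. Let $S_i(t)$ be the set of nodes $j\ne i$ whose link from $i$
succeeds in slot $t$. The \emph{neighbors} of $i$ are the nodes $j\neq i$ with
$p_{ij}>0$, and $p$ is the smallest positive $p_{ij}$. As in \cite{BNJ}, every
node has a path to $D$.

Each node $i$ maintains a \emph{congestion measure} $V_i$. Always $V_D=0$, and
the other measures start at $+\infty$ (no route known). Time is divided into
\emph{cycles} of $T_c$ slots, and each cycle into \emph{rounds} of length
$T_s$. In each round, every node $i\ne D$ updates $V_i$ once from the latest
values $\tilde V_k$ received from its neighbors, and the new value is
communicated before the round ends. The schedule within a round is arbitrary
but fixed.

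At the end of a cycle the measures are copied to the routing tables, where
they stay throughout the next cycle. Write $\hat V_k(t)$ for the table value
of node $k$ in slot $t$. In that slot every nonempty node $i$ transmits one
packet and hands it to a node $k\in S_i(t)\cup\{i\}$ that minimizes
$\hat V_k(t)$. Ties are broken by a fixed rule.

The description in \cite{BNJ} does not specify the values from which a cycle
starts, so we treat both natural choices.
\begin{itemize}
\item \emph{Carry-over}: a cycle continues from the values of the previous
one. Here $T_c$ is any multiple of $T_s$.
\item \emph{Restart}: a cycle begins by resetting $V_k$ and $\tilde V_k$ to
$+\infty$ for all $k\ne D$. Here we require $T_c\ge DT_s$, which is the cycle
length of order $D$ assumed in \cite{BNJ}.
\end{itemize}

\subsection{Congestion Measure Computations}

Let $Q_i(t)$ be the backlog of node $i$ at the start of slot $t$, with
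$Q_D(t)=0$ and $Q_i(t)=Q_i(0)$ for $t<0$. During the cycle that starts at time
$T$, let $\bar Q_i$ be an average of samples of $Q_i$ taken at fixed positions
in $[T-T_c,T]$. Put $W_i=\min_{k\in S_i}\tilde V_k$, with
$\min\emptyset=+\infty$. The update rule \cite[(2)--(6)]{BNJ} is
\[
V_i=\frac{1+\bar Q_i}{\Prob(W_i<V_i)}+\E[W_i\mid W_i<V_i],
\]
where only the reception set $S_i$ is random. Equivalently,
\begin{equation}\label{eq:update}
\E\big[(V_i-W_i)^+\big]=1+\bar Q_i .
\end{equation}

Let $w_i$ be the smallest $\tilde V_k$ among the neighbors of $i$. If
$w_i=+\infty$, the update returns $+\infty$. Otherwise the left side of
\eqref{eq:update} vanishes for $V_i\le w_i$ and then increases continuously
and strictly to infinity, so the solution is unique. We always have
$W_i\ge w_i$, with equality with probability at least $p$. Hence
\begin{equation}\label{eq:sandwich}
w_i+(1+\bar Q_i)\;\le\;V_i\;\le\;w_i+\frac{1+\bar Q_i}{p}.
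\end{equation}
The backlog bounds use no other property of the update.

\begin{remark}
With restarts, each cycle ends at an exact fixed point of \eqref{eq:update}
(see Appendix~\ref{app:erg}). This is the situation analyzed in \cite{BNJ}.
With carry-over, no finite number of rounds need suffice. Take two nodes, each
linked to the other and to $D$ with probability $1/2$, and each with
$1+\bar Q_i=c$. An input $v<2c$ produces the output $(4c+v)/3$, so the fixed
point $2c$ is never reached from below.
\end{remark}

\section{Theoretical Guarantees}
\label{sec:theory}

We keep the assumptions of \cite{BNJ}: there is one destination, the $p_{ij}$
do not change, and acknowledgments and control messages are reliable. Node
$i\ne D$ receives $A_i(t)\in\{0,\dots,A_{max}\}$ new packets in slot $t$. The
arrival vectors are i.i.d.\ over slots, independent of the links, and have
mean $\boldsymbol\lambda$. New and relayed packets join their queues at the
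end of the slot. The initial backlogs are arbitrary but fixed. For
$C\subseteq\Omega$ write $Q_C=\sum_{i\in C}Q_i$, and let $\Qtot=Q_\Omega$.

\begin{definition}
The \emph{stability region} $\mathfrak S$ consists of the rate vectors for
which some routing policy keeps $\E[\Qtot(t)]$ bounded. Its interior is taken
relative to the nonnegative orthant.
\end{definition}

\begin{definition}
The process $\Qtot$ is \emph{ergodic} if its empirical distribution and its
time average converge almost surely to deterministic limits that do not depend
on the initial backlogs.
\end{definition}

Throughput optimality in \cite{BNJ} asks that $\Qtot$ have bounded mean and be
ergodic throughout the interior of $\mathfrak S$. We need only one elementary
property of $\mathfrak S$. For nonempty $C\subseteq\Omega\setminus\{D\}$, let
\[
Y_C(t)=\sum_{i\in C}\Big(A_i(t)-\mathbf 1_{\{S_i(t)\not\subseteq C\}}\Big).
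\]
These variables are bounded, are i.i.d.\ over slots, and do not depend on the
policy.

\begin{fact}\label{fact:cut}
If $\boldsymbol\lambda$ is in the interior of $\mathfrak S$, then $\E[Y_C]<0$
for every nonempty $C\subseteq\Omega\setminus\{D\}$.
\end{fact}
\begin{proof}
A node can move at most one packet out of $C$ per slot, and only if it is
heard outside $C$. So under any policy
\begin{equation}\label{eq:any}
Q_C(t+1)\ge Q_C(t)+Y_C(t),
\end{equation}
and $\E[\Qtot(t)]\ge t\,\E[Y_C]$. Thus
$\sum_{i\in C}\lambda_i\le\sum_{i\in C}\Prob(S_i\not\subseteq C)$ on
$\mathfrak S$, and the inequality is strict in the interior.
\end{proof}

The following is the throughput optimality theorem of \cite{BNJ}, extended to
short cycles.

\begin{theorem}\label{thm:main}
Run D-ORCD with $M=D$, either with carry-over and any $T_c$, or with restarts
and $T_c\ge DT_s$. Let $\boldsymbol\lambda$ be in the interior of
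$\mathfrak S$. Then:
\begin{enumerate}
\item[(a)] $\sup_t\E[\Qtot(t)]<\infty$.
\item[(b)] $\Qtot$ is ergodic, provided that a slot without arrivals has
positive probability. This proviso always holds if arrivals at different nodes
are independent.
\end{enumerate}
\end{theorem}

The proof of (a) bounds an exponential moment. At no extra cost it shows that
no policy achieves a better exponent.

\begin{theorem}\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, suppose that some policy keeps
$\E[e^{\eta'\Qtot(t)}]$ bounded. Then D-ORCD keeps $\E[e^{\eta\Qtot(t)}]$
bounded for every $0<\eta<\eta'$.
\end{theorem}

\begin{remark}\label{rem:irr}
The proviso in (b) supplies the irreducibility that \cite{BNJ} leaves
implicit, and it cannot simply be dropped. Let exactly one packet per slot
arrive, at one of two sources chosen by a fair coin. Let all links be perfect
and directed, and link both sources to a relay adjacent to $D$ and to a long
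detour. Let ties favor the relay. Start with one packet at a source and
$q\ge1$ at the relay, where $q$ is small compared with the detour. Then
$\Qtot(t)=q+1$ forever, so the limit depends on the initial backlogs.

Even without the proviso, the system with restarts almost surely enters a
positive recurrent class (Appendix~\ref{app:erg}). This is the conclusion that
a Foster--Lyapunov argument gives in the absence of irreducibility.
\end{remark}

\begin{remark}
Part (a) holds under weaker assumptions.
\begin{enumerate}
\item Links may be correlated within a slot, ties may be broken arbitrarily,
and the update may be any rule that satisfies \eqref{eq:sandwich} for some
$p>0$. The proof is unchanged.
\item The initial measures may be arbitrary nonnegative numbers. Regard them
as computed in slot $0$, and add $\Qtot(0)$ to $\phi$ and to the right side of
\eqref{eq:count} below.
\end{enumerate}
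\end{remark}

\section{Conclusions and Discussions}
\label{sec:concl}

With one destination, the stability of D-ORCD does not depend on accurate
congestion measures. The measures only have to rank the two sides of a cut
correctly when the boundary of the cut is much more congested than the
destination side. Outdated and unconverged distance vectors still do this.

The constants in the proof grow at least geometrically with $D$, so they do
not explain the good delays observed in \cite{BNJ} at moderate load. The proof
also relies on all nodes being able to transmit at once toward a common
destination. We make no claim about several destinations, interference
constraints, partial diversity, or the loop avoidance heuristic of \cite{BNJ}.

\appendices

\section{When a Cut Drains}

A \emph{cut} is a set $C\subseteq\Omega\setminus\{D\}$ such that every node
outside $C$ has a path to $D$ that avoids $C$. Its \emph{boundary}
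$\partial C$ consists of the nodes of $C$ that have a neighbor outside $C$.
Both $\emptyset$ and $\Omega\setminus\{D\}$ are cuts, and a nonempty cut has a
nonempty boundary. If $C$ is a cut and $i\in\partial C$, then
$C\setminus\{i\}$ is a cut.

No $Q_C$ changes by more than $\Delta=D(1+A_{max})$ in one slot. Whenever a
computed measure or a backlog sample is used, it is at most $\tau=2T_c$ slots
old. In that time a backlog changes by at most $b=\tau\Delta\ge1$. For $z\ge0$
put
\[
u(z)=\frac{z+D(1+Db)}{p},\qquad \phi(z)=b\,\big(u(z)+1\big).
\]

\begin{lemma}\label{lem:drain}
Let $C$ be a nonempty cut and $t\ge DT_c$. Suppose that
$\Qtot(t)-Q_C(t)\le z$, and that $Q_i(t)>\phi(z)$ for all $i\in\partial C$.
Then under D-ORCD
\[
Q_C(t+1)=Q_C(t)+Y_C(t).
\]
\end{lemma}

\begin{proof}
We show that $u(z)$ separates the table values on the two sides of the cut.

\emph{Outside $C$.} Let $k\notin C$, and take a simple path
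$k=k_0,k_1,\dots,k_n=D$ that avoids $C$. Consider the update that produced
$\hat V_k(t)$, then the update that produced its input from $k_1$, and so on
along the path. Each step goes back at most one round. So these updates lie in
the last $D$ rounds before the current cycle, and no initial or reset value is
met. The samples they use are at most $D\tau$ slots old at time $t$. Adding
the upper bounds in \eqref{eq:sandwich} gives
\[
\hat V_k(t)\le\sum_{r=0}^{n-1}\frac{1+Q_{k_r}(t)+Db}{p}\le u(z).
\]

\emph{Inside $C$.} Let $m(s)=\min_{i\in\partial C}Q_i(s)$. We claim that every
value $v$ computed in a slot $s$ by a node $k\in C$ satisfies
\begin{equation}\label{eq:count}
m(s)\le b\,v .
\end{equation}
We use induction over the updates, in the order in which they occur, together
with the lower bound in \eqref{eq:sandwich}. We may assume $v<\infty$. If
$k\in\partial C$, then
\[
m(s)\le Q_k(s)\le\bar Q_k+b\le b\,(1+\bar Q_k)\le b\,v.
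\]
Otherwise all neighbors of $k$ are in $C$. So the smallest input $w_k$ was
computed earlier by a node of $C$, in a slot $s'\in[s-\tau,s]$, and
\[
m(s)\le m(s')+b\le b\,(w_k+1)\le b\,v.
\]
This proves \eqref{eq:count}. Table values are at most $\tau$ slots old, so
every $k\in C$ satisfies $\phi(z)<m(t)\le b\,(\hat V_k(t)+1)$. That is,
$\hat V_k(t)>u(z)$.

Consequently a node outside $C$ keeps its packet rather than hand it to a node
of $C$. A node $i\in C$ with $S_i(t)\not\subseteq C$ lies in $\partial C$, so
it has a packet, and it hands that packet to a node outside $C$. This is the
stated identity.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:exp}}

\begin{lemma}\label{lem:drift}
Let $\eta>0$ and $\rho<1$ satisfy $\E[e^{\eta Y_C}]\le\rho$ for every nonempty
cut $C$. Then $\sup_t\E[e^{\eta\Qtot(t)}]<\infty$ under D-ORCD.
\end{lemma}

\begin{proof}
Choose $R>0$ so large that $\rho'=\rho+2^De^{\eta(\Delta-R)}<1$. Define
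constants
\[
h_1=0,\qquad h_{n+1}=h_n+R+\phi(h_n+R),
\]
and set
\[
X_C(t)=Q_C(t)+h_{D-|C|},\qquad L(t)=\sum_{\text{cuts }C}e^{\eta X_C(t)} .
\]
The cut $\Omega\setminus\{D\}$ has $X_C=\Qtot$, so $L\ge e^{\eta\Qtot}$.

Fix $t\ge DT_c$ and condition on the history $\mathcal F_t$ before slot $t$.
Call a cut $C$ \emph{dominated} if $X_{C'}(t)\ge X_C(t)+R$ for some cut $C'$.
For a dominated cut,
\[
e^{\eta X_C(t+1)}\le e^{\eta(\Delta-R)}L(t).
\]
Now let $C$ be nonempty and not dominated, and let $n=D-|C|$. Comparing $C$
with $\Omega\setminus\{D\}$ gives
\[
\Qtot(t)-Q_C(t)<h_n+R.
\]
Comparing it with $C\setminus\{i\}$, for any $i\in\partial C$, gives
\[
Q_i(t)>h_{n+1}-h_n-R=\phi(h_n+R).
\]
So Lemma~\ref{lem:drain} applies with $z=h_n+R$. Since $Y_C(t)$ is independent
of $\mathcal F_t$,
\[
\E\big[e^{\eta X_C(t+1)}\mid\mathcal F_t\big]\le\rho\,e^{\eta X_C(t)}.
\]
The empty cut contributes the constant $e^{\eta h_D}$. Summing over the at
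most $2^D$ cuts yields
\[
\E[L(t+1)\mid\mathcal F_t]\le\rho'L(t)+e^{\eta h_D}.
\]
Up to time $DT_c$, $L(t)$ is bounded by a constant. Hence $\E[L(t)]$ is
bounded over all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The function $\psi_C(\eta)=\E[e^{\eta Y_C}]$ has $\psi_C(0)=1$, and
$\psi_C'(0)<0$ by Fact~\ref{fact:cut}. So for small $\eta>0$ we have
$\psi_C(\eta)<1$ for all nonempty cuts. Apply Lemma~\ref{lem:drift} and
$\eta\Qtot\le e^{\eta\Qtot}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
By \eqref{eq:any}, every policy has
$\E[e^{\eta'\Qtot(t)}]\ge\psi_C(\eta')^t$. Hence $\psi_C(\eta')\le1$. As
$\psi_C$ is convex with $\psi_C(0)=1$ and $\psi_C'(0)<0$, it is less than $1$
on $(0,\eta')$. Apply Lemma~\ref{lem:drift}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}
\label{app:erg}

Fact~\ref{fact:cut} with $C=\{i\}$ gives $\lambda_i<1$, so $\Prob(A_i=0)>0$.
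This verifies the proviso for independent sources.

Let $Z_n$ consist of the table $\hat V(nT_c)$ and the backlogs at times
$(n-1)T_c,\dots,nT_c$. This is a time-homogeneous Markov chain with countably
many reachable states. Given (a), the remaining task is to exhibit a state to
which it returns.

\emph{The idle state.} The solution of \eqref{eq:update} is nondecreasing in
$\bar Q_i$ and in each input. Iterate \eqref{eq:update} at all nodes
$i\ne D$, starting from $+\infty$, with $\bar Q=0$. The iterates decrease,
become finite by \eqref{eq:sandwich}, and by continuity tend to a fixed point
$V^0$. By monotonicity, every measure of node $k$ under D-ORCD is at least
$V^0_k$. The \emph{idle} state has zero backlogs and table $V^0$.

List the nodes as $i_0=D,i_1,\dots,i_{D-1}$ in nondecreasing order of $V^0$.
Inputs that are at least $V_i$ do not affect the left side of
\eqref{eq:update}. So an update at $i_j$ returns $V^0_{i_j}$ if
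$\bar Q_{i_j}=0$ and its inputs from $i_0,\dots,i_{j-1}$ agree with $V^0$. By
induction, while $\bar Q$ vanishes on $i_1,\dots,i_r$ and no reset intervenes,
each $i_j$ with $j\le r$ returns $V^0_{i_j}$ from the $j$th round on. (The
same reasoning with any fixed $\bar Q$ in place of $0$ shows that a restarted
cycle ends at a fixed point.) With $\sigma=(D+2)T_c$, we obtain for
$t\ge\sigma$:
\begin{itemize}
\item[$(*)$] If $i_1,\dots,i_r$ are empty throughout $[t-\sigma,t]$, then
$\hat V(t)$ agrees with $V^0$ on these nodes.
\end{itemize}

\emph{Reaching the idle state.} Call a slot \emph{quiet} if nothing arrives
and every link with $p_{ij}>0$ succeeds. This has positive probability.
Consider a run $[a,a']$ of quiet slots in which no packet is delivered and
$i_1,\dots,i_{r-1}$ are empty. Then $i_r$ is empty throughout
$[a+\sigma,a'-1]$. Indeed, by \eqref{eq:sandwich} it has a neighbor with
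smaller $V^0$, and by $(*)$ that neighbor's table value is below $V^0_{i_r}$.
So any packet it transmitted would pass to one of $i_0,\dots,i_{r-1}$, a
contradiction.

Apply this for $r=1,\dots,D-1$ to successively shorter runs. It shows that the
network is empty at some time in any run of $\ell=D(\sigma+1)$ quiet slots
without a delivery. If the network holds at most $q$ packets and the next
$q+1$ blocks of $\ell$ slots are quiet, then one block has no delivery, so the
network empties. By $(*)$, a further $\sigma+T_c$ quiet slots bring the chain
to the idle state, and quiet cycles keep it there. Hence for each $q$ there
are $n_q$ and $\gamma_q>0$ such that
\begin{equation}\label{eq:return}
\Prob(Z_{n+n_q}\text{ is idle}\mid Z_n)\ge\gamma_q
\quad\text{if }\Qtot(nT_c)\le q .
\end{equation}

\emph{Ergodicity.} By (a) and Fatou's lemma, $\liminf_n\Qtot(nT_c)<\infty$
almost surely. With \eqref{eq:return} and L\'evy's zero--one law, this shows
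that the idle state is reached almost surely. By (a), Markov's inequality and
\eqref{eq:return}, $\liminf_n\Prob(Z_n\text{ is idle})>0$. So the idle state
is positive recurrent, and it is aperiodic because a quiet cycle preserves it.
Since $Z_n$ records the backlogs of a whole cycle, the ergodic theorem for
Markov chains gives (b).\hfill$\square$

Finally, we justify the last assertion of Remark~\ref{rem:irr}. With restarts,
$Z_n$ is determined for $n\ge1$ by the backlogs of the last two cycles. So
only finitely many states have $\Qtot\le q$. As
$\liminf_n\Qtot(nT_c)<\infty$, the chain almost surely visits some state
infinitely often, and therefore enters a recurrent class. In a null recurrent
class $\Qtot$ would tend to infinity in probability, which (a) excludes.

\end{document}
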